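# A Private Occam's Razor from a Consistency Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an algorithm that finds consistent hypotheses can be made differentially private without losing efficiency. Suppose that hypotheses have $k$ bits and that a non-private solver extends any prefix to a consistent hypothesis whenever one exists. Suppose also that infeasibility is always witnessed by at most $h$ records, that is, the Helly number is at most $h$. We give a purely private algorithm that runs in polynomial time with this solver and violates only $\widetilde O(\mathrm{poly}(k,h)/\varepsilon)$ records. It follows the component-by-component approach of Karni and Tsfadia, but replaces their exponential-time relabeling by a private pruning step.

It follows that, for classes with a small separator set and a small dual Helly number, efficient proper learning implies efficient private proper learning. We also obtain an exact private solver for mixed-integer linear programs with any fixed number of integer variables.

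Without the Helly assumption, we give a private and replicable learner using $2^{O(k/r)}\mathrm{poly}(k)$ examples and $2^{O(r)}$ times polynomially many oracle calls, for every $r$. We prove that this tradeoff is optimal among black-box replicable learners, up to constants in the exponents.

## 1 Introduction

Learning algorithms are often trained on confidential records. Differential privacy [DMNS06] bounds what the output can reveal about any one of them. An algorithm $A$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[A(S)\in F]\le e^\varepsilon\Pr[A(S')\in F]+\delta$$
for every event $F$ and all datasets $S,S'$ that differ in one position. The case $\delta=0$ is called pure privacy. We ask how much computation this guarantee costs.

### 1.1 Efficient Private Learning

Occam's razor [BEHW87] turns any efficient algorithm for finding short consistent hypotheses into an efficient learner. Its private version [KLNRS11] learns $k$-bit hypotheses to error $\alpha$ from $O(k/(\varepsilon\alpha))$ examples. However, it enumerates all $2^k$ hypotheses, even when a consistent one is easy to find.

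Some further assumption is needed to avoid this cost. Under cryptographic assumptions, there are efficiently learnable classes with no efficient private learner [BZ16]. Apart from simulations of statistical queries, efficient private algorithms have mostly been designed one problem at a time, as for parities [KLNRS11] and linear programs [KMMST25, ENNV26].

Neel, Roth and Wu [NRW19] give a general reduction, but their oracle minimizes a weighted error on arbitrary data. That task is NP-hard already for parities and halfspaces. We want a reduction to the much easier task of finding a consistent hypothesis.

### 1.2 Efficient Component-by-Component Learning

A natural plan is to fix the hypothesis one bit at a time, asking the solver which bit keeps the data feasible. Karni and Tsfadia [KT26] isolate the obstacle to such plans. A private choice is only approximately correct, so the data may cease to be feasible. A consistency solver is then of no further use.

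They restore feasibility after every choice using LabelBoost [BNS15], which runs the exponential mechanism over all labelings of the sample. For $n$ records and VC dimension $v$, there can be $n^{\Theta(v)}$ such labelings. They ask which representations and relabeling procedures permit an efficient implementation.

### 1.3 Our Results

We give a general answer for binary components: a polynomial Helly number suffices. The problem has *Helly number at most $h$* if every set of records that is infeasible under a prefix has an infeasible subset of size at most $h$.

For linear equations or convex constraints in $d$ variables, $h\le d+1$. More generally, any deterministic cutting-plane method bounds $h$ by the number of violated constraints it requests.

Below, $\widetilde O$ hides factors polylogarithmic in the displayed parameters, the number of records $n$, and the inverses of $\delta$ and the failure probability.

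**Theorem 1.1 (Informal version of Theorem 5.1).** *Consider a problem with $k$-bit solutions and Helly number $h$. Given a solver for feasibility under a prefix, a polynomial-time $(\varepsilon,\delta)$-private algorithm satisfies all but $\widetilde O(h^3k^4/\varepsilon)$ records of any feasible dataset. Under pure privacy the bound is $\widetilde O(h^3k^5/\varepsilon)$.*

Privacy holds on all datasets, even if the solver is a heuristic that sometimes fails or the assumed value of $h$ is wrong.

Without a Helly bound, the solver still improves on exhaustive search.

**Theorem 1.2 (Informal version of Theorems 9.2 and 9.3).** *For every $1\le r\le k$, there is a purely private and replicable learner that uses $n=2^{O(k/r)}\mathrm{poly}(k)$ examples and $Q=2^{O(r)}\mathrm{poly}(n)$ feasibility queries. Every black-box replicable learner has $\log n\cdot\log Q=\Omega(k)$.*

Thus $2^{O(\sqrt k)}$ examples and queries always suffice. With polynomially many examples, $2^{O(k/\log k)}$ queries suffice.

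#### 1.3.1 Applications

**Proper learning.** A *separator set* for a class is a set of points on which no two concepts agree everywhere. The *dual Helly number* is the least $h$ such that every non-realizable labeled sample has a non-realizable subsample of size at most $h$.

**Theorem 1.3 (Informal version of Theorem 8.1).** *Suppose a class has an explicit polynomial-size separator set and a polynomial dual Helly number. If it is properly PAC learnable in polynomial time, then it is properly PAC learnable in polynomial time with pure privacy.*

**Mixed-integer programming.** The theorem also applies to problems that are not convex.

**Theorem 1.4 (Informal version of Theorem 8.2).** *Let each user hold a system of linear inequalities in $d$ variables, a fixed number of which must be integers. Let the coefficients be integers bounded by $U$. If the systems are jointly feasible in $[-U,U]^d$, a purely private polynomial-time algorithm exactly satisfies all but $\widetilde O(\mathrm{poly}(d,\log U)/\varepsilon)$ users.*

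### 1.4 Related Work

The plan of alternating component choices with repairs of realizability is from [KT26].

Our repair uses subsample-and-aggregate [NRS07]. It is closest to private everlasting prediction [NNSY23], where noisy votes of one generation of hypotheses label the training data for the next. Yan [Yan26] uses such votes to shrink a concept class, applying an agnostic optimizer to the restricted class.

The fact that a large supermajority of concepts is realizable when the dual Helly number is small appears in [KLMY19, BHMZ20]. Filtering records before a private computation is the basis of FriendlyCore [TCKMS22].

For ordinary linear programs, Ene, Nguyen, Nguyen and Vladu [ENNV26] violate only $\widetilde O(d^2/\varepsilon)$ constraints. This is much better than our bound for that case. Our contribution is a reduction that does not depend on the solver.

Replicability and its random-threshold technique are due to [ILPS22]. Replicable learners can be efficiently converted into private ones, while the converse fails under cryptographic assumptions [BGH+23].

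### 1.5 Open Questions

We do not know whether the Helly assumption can be removed from Theorem 1.1. Our lower bound covers replicable learners, and does not apply to all private ones. We also make no attempt to optimize the exponents, or to obtain the iterated-logarithmic dependence on the domain size achieved inefficiently in [KT26].

### 1.6 Paper Organization

Section 2 outlines the argument. Sections 3 and 4 give the preliminaries and the framework. Section 5 presents the algorithm, whose privacy and utility are proved in Sections 6 and 7. Section 8 contains the applications, and Section 9 treats problems with no Helly bound.

## 2 Our Technique

We maintain a prefix and a hidden set of active records that is feasible under it. In each round we split the active records randomly into $M$ blocks. A noisy vote selects a next bit for which at least $M/4$ blocks are feasible, and the solver returns a witness for each of them. We then delete every record that is violated by more than about $M/(6h)$ of these witnesses, with noise added to the decision.

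**Utility analysis sketch.** Any $h$ surviving records together reject fewer than $M/4$ witnesses, so some witness satisfies all $h$. By the Helly property, all the survivors are jointly feasible.

Each witness satisfies a random $1/M$ fraction of the active records. By Occam's razor, it violates only $\widetilde O(kM)$ of them. Counting violations shows that only $\widetilde O(hkM)$ records are deleted.

**Privacy analysis sketch.** The danger is a cascade: one record changes a witness, which changes many deletions, which change many later witnesses. We rule this out by showing that the entire deletion history of the *other* records is private.

Given that history, a record affects just one block per round. It therefore moves $\widetilde O(kM)$ violation counts, each by one. Noise of scale $\widetilde O(k\sqrt M)$ hides these changes over all $k$ rounds. The utility argument tolerates noise of scale nearly $M/h$. Both requirements are met for polynomial $M$.

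## 3 Preliminaries

A dataset is a sequence $S=(z_1,\dots,z_n)$ of records, which we also call constraints. A candidate solution either *satisfies* or *violates* each record, and this can be tested efficiently. In learning, a record is a labeled example, satisfied by the hypotheses that classify it correctly.

A distribution over records is *realizable* if some solution satisfies a random record with probability one. An $(\alpha,\beta)$-PAC learner receives independent records from such a distribution. With probability at least $1-\beta$, it outputs a solution that violates a fresh record with probability at most $\alpha$.

We use the following form of advanced composition [DRV10].

**Lemma 3.1 (Few active steps).** *Let $P,P'$ be laws of finite sequences of discrete random variables. Suppose that, given any history, the two conditional laws of the next variable have pointwise ratio in $[e^{-\lambda},e^\lambda]$, where $\lambda\le1$. Call a step active if these laws differ.*

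*If, under $P$, at most $R$ steps are active except with probability $\delta_1$, then for every event $F$ and every $\ell>0$,*
$$P(F)\le e^{\varepsilon_0}P'(F)+\delta_1+e^{-\ell},\qquad \varepsilon_0=2R\lambda^2+\lambda\sqrt{2R\ell}.$$

*Proof.* The log-likelihood ratio is a sum over the active steps, and the history determines whether a step is active. Each term lies in $[-\lambda,\lambda]$ and has conditional mean at most $\lambda(e^\lambda-1)\le2\lambda^2$. By the Azuma–Hoeffding inequality, the first $R$ terms sum to more than $\varepsilon_0$ with probability at most $e^{-\ell}$. So the likelihood ratio is at most $e^{\varepsilon_0}$ outside a set of $P$-measure $\delta_1+e^{-\ell}$. ∎

The next conversion is standard.

**Lemma 3.2 (Pure privacy).** *Let an $(\varepsilon,\varepsilon\beta2^{-k})$-private mechanism have outputs in $\{0,1\}^k$. Replacing its output by a uniform string with probability $\beta$ makes it $\varepsilon$-private.*

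*Proof.* The replacement contributes probability $\beta2^{-k}$ to every string on both neighboring inputs. The resulting slack $(e^\varepsilon-1)\beta2^{-k}$ absorbs the additive term. ∎

We treat elementary random sampling as exact. Implementing it with exponentially small total variation error only adds to $\delta$, before Lemma 3.2 is applied.

## 4 Component-by-Component Framework

**Definition 4.1 (Representation).** A *representation with $k$ binary components* consists of:

- a set $W$ of witnesses;
- a subset $W_u\subseteq W$ for each binary string $u$ of length at most $k$;
- a public decoder $\mathrm{Dec}:\{0,1\}^k\to W$, such that $\mathrm{Dec}(u)$ satisfies every record that some member of $W_u$ satisfies.

Let $b$ be an integer such that $W$ induces at most $2^b$ violation patterns on any $n$ records. We may take $b=\lceil\log_2|W|\rceil$. For a concept class of VC dimension $v$, Sauer's lemma allows $b=\lceil v\log_2(n+1)\rceil$.

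The basic example is the *bit representation*. Here $W\subseteq\{0,1\}^k$, the set $W_u$ consists of its members with prefix $u$, and $b=k$. The decoder returns $u$ if $u\in W$, and a fixed member of $W$ otherwise.

A collection of records is *feasible at $u$* if some member of $W_u$ satisfies all of them. It is *$h$-consistent at $u$* if every subcollection of size at most $h$ is feasible at $u$. A dataset is *feasible* if it is feasible at the empty prefix.

**Assumption 4.2.**

1. **Helly property.** For $|u|<k$, every finite collection that is $h$-consistent at $u$ is feasible at $u0$ or at $u1$. Here $h\ge1$.
2. **Solver.** If $T$ is feasible at $u$, then $\mathrm{Solve}(u,T)$ returns a member of $W_u$ that satisfies $T$. Otherwise it returns $\bot$.

Only utility depends on this assumption. For privacy, it is enough that the solver returns elements of $W\cup\{\bot\}$ and keeps no state between calls.

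## 5 Generic Solver

Fix $\varepsilon,\delta,\beta\in(0,1)$ and set
$$L=\Big\lceil\ln\frac{3k(n+1)}\beta\Big\rceil,\qquad \ell=\Big\lceil\ln\frac2\delta\Big\rceil,\qquad \Lambda=b+L+\ell,$$
$$\theta=192\,kh\Lambda L^2\ell,\qquad M=12h\theta,\qquad \lambda=L/\theta .$$

Let $\mathrm{Coin}(x)$ be a fresh random bit that equals $1$ with probability $e^{\lambda x}/(1+e^{\lambda x})$. Changing $x$ by at most one changes the probability of either outcome by a factor of at most $e^\lambda$.

**Algorithm 1: VoteAndPrune**

1. Put each $j\in[n]$ into the active set $A$ independently with probability $\varepsilon/2$. Let $u$ be empty.
2. Repeat $k$ times:
   - **(a) Partition.** Give each $j\in[n]$ an independent uniform label in $[M]$. Let $T_t$ consist of the active records with label $t$.
   - **(b) Solve.** For $t\in[M]$ and $a\in\{0,1\}$, compute $w_{t,a}=\mathrm{Solve}(ua,T_t)$. Replace it by $\bot$ if it violates a record of $T_t$.
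   - **(c) Vote.** Let $N=|\{t:w_{t,0}\ne\bot\}|$. Set $a=0$ if $\mathrm{Coin}(N-M/2)=1$, and $a=1$ otherwise. Append $a$ to $u$.
   - **(d) Prune.** For each $j\in A$, let $V_j$ count the indices $t$ for which $w_{t,a}\ne\bot$ and $w_{t,a}$ violates $z_j$. Delete $j$ from $A$ if $\mathrm{Coin}(V_j-2\theta)=1$.
3. Return $\mathrm{Dec}(u)$.

**Theorem 5.1.** *VoteAndPrune is $(\varepsilon,\delta)$-differentially private on all datasets. It makes $2kM$ solver calls and $O(kMn)$ satisfaction tests. Under Assumption 4.2, on any feasible dataset, its output violates at most*
$$E=\frac{48hkM\Lambda}{\varepsilon}=O\!\left(\frac{h^3k^2\Lambda^2L^2\ell}{\varepsilon}\right)$$
*records with probability at least $1-\beta$.*

*There is also an $\varepsilon$-differentially private version, with polynomially many calls and tests, for which $E=\widetilde O(h^3k^3(b+k)^2/\varepsilon)$.*

Both analyses use the following form of Occam's razor.

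**Lemma 5.2.** *Fix at most $n$ records, and put each into $T$ independently with probability $1/M$. Except with probability $e^{-L-\ell}$, every witness that satisfies $T$ violates fewer than $M\Lambda$ of the records.*

*Proof.* The set $T$ misses a fixed violation pattern of size at least $M\Lambda$ with probability at most $e^{-\Lambda}$. There are at most $2^b$ patterns. ∎

## 6 Privacy Analysis

Fix neighboring datasets that differ at index $j^*$, where they hold $z$ and $z'$. Condition on the initial active set outside $j^*$. This leaves three possible executions:

- $j^*$ starts inactive;
- $j^*$ starts active and holds $z$;
- $j^*$ starts active and holds $z'$.

Let $P_\bot,P_z,P_{z'}$ be the corresponding laws of the final string $u$.

**Lemma 6.1.** *Any two laws $P,P'$ among $P_\bot,P_z,P_{z'}$ satisfy $P(F)\le eP'(F)+\delta$ for every event $F$.*

*Proof.*

**Step 1: The transcript.** Fix the random tape of each solver call. Generate the deletion coins of $j^*$ by comparing their biases with $k$ uniform real numbers, and fix these numbers too. We use the same fixed values in both executions and average over them at the end.

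The transcript lists, for each round, the block labels of all indices, the voting coin, and the deletion coins of the active indices other than $j^*$. It determines $u$.

Given a partial transcript, the full state of each execution is determined. The two states may disagree on whether $j^*$ is active. They agree on the prefix and on $A\setminus\{j^*\}$.

**Step 2: A single step.** The block labels have the same law in both executions. Let $t^*$ be the label of $j^*$ in the current round. All other blocks, and their solver answers, coincide. Hence $N$ differs by at most one, and so does $V_j$ for each $j\ne j^*$. The ratio condition of Lemma 3.1 follows.

**Step 3: Counting active steps.** For $j\neq j^*$, the count $V_j$ can differ only if $z_j$ is violated by the witness of block $t^*$ in one of the two executions. By the check in step (b), each of these witnesses satisfies the records of that block other than $j^*$.

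Given the earlier rounds, those records form a random subset of $A\setminus\{j^*\}$ at rate $1/M$. By Lemma 5.2, except with probability $e^{-L-\ell}$, each of the two witnesses violates fewer than $M\Lambda$ records of $A\setminus\{j^*\}$. In that case the round has at most $2M\Lambda$ active steps, including the vote.

Thus, except with probability $ke^{-L-\ell}\le\delta/2$, the number of active steps is at most $R=2kM\Lambda$. Our parameters give
$$R\lambda^2\ell=\frac{24kh\Lambda L^2\ell}{\theta}=\frac18 .$$
Lemma 3.1 applies with $\varepsilon_0\le\frac14+\frac12$ and $e^{-\ell}\le\delta/2$. ∎

**Lemma 6.2.** *The final string $u$ is $(\varepsilon,\delta)$-differentially private.*

*Proof.* Fix an event $F$. Put $q=\varepsilon/2$ and $\mu=\min\{P_\bot(F),P_{z'}(F)\}$. Lemma 6.1 gives
$$P_z(F)\le e\mu+\delta\le P_{z'}(F)+(e-1)\mu+\delta.$$
The probability of $F$ on the second dataset is $p'=(1-q)P_\bot(F)+qP_{z'}(F)\ge\mu$. On the first dataset it is
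$$(1-q)P_\bot(F)+qP_z(F)\le(1+q(e-1))p'+\delta\le e^\varepsilon p'+\delta .$$
Averaging over the initial active set outside $j^*$ completes the proof. ∎

## 7 Utility Analysis

We may assume $M\le n$, since otherwise $E\ge n$. Put $E_0=12hkM\Lambda$, so that $E=4E_0/\varepsilon$. Consider three events:

1. Every call $\mathrm{Coin}(x)$ returns $1$ if $x\ge\theta$, and returns $0$ if $x\le-\theta$.
2. In each round, every witness retained in step (b) violates fewer than $M\Lambda$ active records.
3. Every witness that violates more than $E$ records of $S$ violates more than $E_0$ initially active records.

The first event fails with probability at most $k(n+1)e^{-L}$. By Lemma 5.2, the second fails with probability at most $kMe^{-L}$.

For the third, a pattern of size greater than $E$ has more than $2E_0$ initially active members in expectation. Chernoff's bound and a union bound give failure probability at most $2^be^{-E_0/4}\le e^{-L}$.

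Each of these probabilities is at most $\beta/3$. Assume from now on that all three events hold.

**Lemma 7.1 (Restoring consistency).** *Suppose the active records are $h$-consistent at $u$ when a round begins, and the round selects $a$. Then the survivors are $h$-consistent at $ua$, and at most $12hM\Lambda$ records are deleted.*

*Proof.* We first show that at least $M/4$ blocks have $w_{t,a}\ne\bot$.

If $a=0$, then $N>M/2-\theta\ge M/4$. If $a=1$, then $N<M/2+\theta<M$, so some block is infeasible at $u0$. The whole active set is then infeasible at $u0$. By the Helly property it is feasible at $u1$, and all $M$ calls for $u1$ succeed.

Every survivor has $V_j<3\theta$. Hence, for any set of at most $h$ survivors, fewer than $3h\theta=M/4$ blocks have a witness that violates one of them. Some other block supplies a witness in $W_{ua}$ that satisfies them all.

Finally, every deleted record has $V_j>\theta$, while $\sum_jV_j\le M\cdot M\Lambda$. So at most $M^2\Lambda/\theta=12hM\Lambda$ records are deleted. ∎

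*Proof of Theorem 5.1.* Privacy follows from Lemma 6.2 by post-processing. The operation counts are immediate.

The initial active set is feasible. By Lemma 7.1 and induction, at most $E_0$ records are deleted in total, and the final survivors are $h$-consistent at the final string $u$. Each survivor is therefore satisfied by some member of $W_u$, and hence by $\mathrm{Dec}(u)$. By the third event, $\mathrm{Dec}(u)$ violates at most $E$ records of $S$.

For pure privacy, run the algorithm with failure probability $\beta/2$ and $\delta=\varepsilon\beta2^{-k-1}$. Apply Lemma 3.2 before decoding. In this case $\ell=O(k+\log(1/(\varepsilon\beta)))$. ∎

## 8 Applications

### 8.1 From Proper Learning to Private Proper Learning

**Theorem 8.1.** *Let $\mathcal C$ have VC dimension $v$, dual Helly number $h$, and a given separator set of size $k$. Suppose an oracle finds a concept consistent with any realizable sample. Then $\mathcal C$ has a proper $(\varepsilon,\delta)$-private $(\alpha,\beta)$-PAC learner that runs in polynomial time with the oracle and uses*
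$$\widetilde O\!\left(\frac{h^3k^2v^2}{\varepsilon\alpha}\right)$$
*examples. Under pure privacy, $\widetilde O(h^3k^5/(\varepsilon\alpha))$ examples suffice.*

*Proof.* Let $x_1,\dots,x_k$ be the separator. Take $W=\mathcal C$, and let $W_u$ contain the concepts that label $x_1,\dots,x_{|u|}$ by $u$. The solver adds these labeled points to its input, calls the oracle, and checks the answer.

For $|u|=k$, the set $W_u$ has at most one member. The decoder calls the oracle on the labeled separator alone, and returns a default concept on failure. Thus even the representation of the output depends only on $u$.

If $T$ is infeasible at $u$, then some $h$ examples from $T$ and the labeled prefix are non-realizable. In particular, at most $h$ members of $T$ are already infeasible at $u$. Since $W_u=W_{u0}\cup W_{u1}$, Assumption 4.2 holds.

Apply Theorem 5.1 with $b=\min\{k,\lceil v\log_2(n+1)\rceil\}$, choosing $n$ so that $E\le\alpha n/2$. As $|\mathcal C|\le2^k$, the probability that some concept of error greater than $\alpha$ makes at most $\alpha n/2$ mistakes is at most $2^ke^{-\alpha n/8}$. ∎

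A polynomial-time proper PAC learner implements the oracle. Run it on the uniform distribution over the given sample, with error below the reciprocal of the sample size. Repetition makes the failure probability negligible, and failures do not affect privacy. This proves Theorem 1.3.

### 8.2 Mixed-Integer Linear Programs

We use three published results.

- **Mixed-integer Helly theorem** [Hof79, AW12]. If every $2^p(d-p+1)$ members of a finite family of convex sets share a point of $\mathbb Z^p\times\mathbb R^{d-p}$, then the whole family does.
- **Lenstra's algorithm** [Len83]. For fixed $p$, linear systems with $p$ integer variables and any number of real variables can be solved in polynomial time.
- **Simultaneous approximation** [LLL82]. Given $y\in\mathbb Q^d$ and rational $\eta\in(0,1)$, one can find in polynomial time $m\in\mathbb Z^d$ and an integer $1\le q\le2^{d^2}\eta^{-d}$ with $\|qy-m\|_\infty\le\eta$.

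**Theorem 8.2.** *Let each record be a finite system of inequalities $\langle a,x\rangle\le c$, with integer entries of absolute value at most $U\geq2$. Suppose the records have a common solution in $(\mathbb Z^p\times\mathbb R^{d-p})\cap[-U,U]^d$.*

*There is an $\varepsilon$-private algorithm that, with probability at least $1-\beta$, outputs a point of $\mathbb Z^p\times\mathbb Q^{d-p}$ satisfying all but*
$$\frac{8^p}{\varepsilon}\,\mathrm{poly}\Big(d,\log U,\log\frac n{\varepsilon\beta}\Big)$$
*records exactly. For fixed $p$ it runs in polynomial time.*

*Proof.* Put $\eta=1/(3dU)$ and $\xi=2^{-d^2}\eta^{d+1}$. Starting from $[-U,U]^d$, let each bit select one half of the range of one coordinate. Continue until every integer coordinate has a single value and every real coordinate lies in a closed interval of length at most $\xi$. A range that is already a single value is copied to both children. This takes $k=\mathrm{poly}(d,\log U)$ bits.

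To decode a final box, apply simultaneous approximation to its lowest corner $y$ and return $m/q$. The integer coordinates are unchanged because $\eta<1$.

Suppose a point $x$ of the box satisfies $\langle a,x\rangle\le c$. Then $\|m-qx\|_\infty\le\eta+q\xi\le2\eta$, so
$$\langle a,m\rangle-qc\le2dU\eta<1 .$$
The left side is an integer. Hence $m/q$ satisfies the inequality, as Definition 4.1 requires.

Let $W$ contain all decoded points. Let it also contain every vertex of every polytope obtained from one of our boxes by fixing the integer coordinates and adding allowed inequalities. By Cramer's rule these points have polynomial bit length, so $b=\mathrm{poly}(d,\log U)$.

Let $W_u$ be the part of $W$ inside the box of $u$. Any system with a mixed-integer solution in that box has one in $W_u$. Lenstra's algorithm followed by linear programming finds it.

The mixed-integer Helly theorem gives Assumption 4.2 with $h=2^p(d-p+1)$. Apply Theorem 5.1. ∎

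The bound needs no margin and does not depend on how many inequalities a user holds.

## 9 Problems Without a Helly Bound

We now use the bit representation. A *black-box* algorithm accesses its dataset only through queries $(u,I)$, where $I\subseteq[n]$. A query asks whether the records indexed by $I$ are feasible at $u$.

A learner is *$\rho$-replicable* if, for every realizable distribution, two runs with independent samples and shared coins return the same string with probability at least $1-\rho$.

### 9.1 A Tradeoff Between Samples and Queries

For $t>0$, let $T$ contain each record independently with probability $1-e^{-t}$. Define
$$\Phi_t(u)=-\ln\Pr[T\text{ is feasible at }u].$$
The second part of the next lemma is the argument of Bollobás and Thomason [BT87].

**Lemma 9.1.**

1. *$\min\{\Phi_t(u0),\Phi_t(u1)\}\le\Phi_t(u)+\ln2$.*
2. *$\Phi_{t/2}(u)\le\Phi_t(u)/2$.*
3. *For $u\in W$, the value $\Phi_t(u)$ is $t$ times the number of records that $u$ violates.*
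4. *If $W_u\neq\emptyset$, changing one record changes $\Phi_t(u)$ by at most $t$. Otherwise $\Phi_t(u)=\infty$ on every dataset.*

*Proof.* Part 1 is a union bound. For part 2, write $T$ as the union of two independent samples with parameter $t/2$. Both are feasible whenever $T$ is. Part 3 holds because $T$ must omit every violated record.

For part 4, let $F$ be the feasibility probability when the changed record is removed. On either dataset, the feasibility probability lies in $[e^{-t}F,F]$. ∎

**Theorem 9.2.** *For every integer $1\le r\le k$, there is an $\varepsilon$-private black-box algorithm that makes $2^{O(r)}\mathrm{poly}(k,n,\log(1/(\varepsilon\beta)))$ queries. On a feasible dataset, with probability at least $1-\beta$, it violates*
$$O\big(kr2^{k/r}\log(2k/\beta)/\varepsilon\big)$$
*records. It also yields an $\varepsilon$-private, $\rho$-replicable $(\alpha,\beta)$-PAC learner with*
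$$n=2^{2k/r}\,\mathrm{poly}\big(k,1/\alpha,1/\varepsilon,1/\rho,\log(1/\beta)\big).$$

*Proof.* We obtain failure probability $O(\beta)$, which suffices after rescaling. For a target error $E$, put
$$t_0=\frac{2r\,2^{\lfloor k/r\rfloor}}{E},\qquad \sigma=\frac1{10\ln(2k/\beta)},\qquad \gamma=\varepsilon\beta2^{-k-2}.$$
Take $E$ large enough that $t_0\le\varepsilon\sigma/(6k)$. The least such $E$ has the stated order. We may assume $E\le n$.

**The algorithm.** Start with $t=t_0$ and an empty prefix $u$. In round $i$:

1. Estimate $\Psi_a=\min\{\Phi_t(ua),2r+1\}$ for $a=0,1$.
2. Draw $Z_i$ from the Laplace distribution of scale $\sigma$.
3. Append $0$ if $\widehat\Psi_0-\widehat\Psi_1\le Z_i$, and append $1$ otherwise.
4. Halve $t$ if $r$ divides $i$.

By the multiplicative Chernoff bound, $O(e^{2r}t_0^{-2}\log(k/\gamma))$ queries per estimate make all estimates accurate to within $t_0$, except with probability $\gamma$. For the analysis, clip each estimate to this range. This changes the output law by at most $\gamma$ in total variation.

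**Privacy.** For a fixed prefix, the clipped statistic $\widehat\Psi_0-\widehat\Psi_1$ differs by at most $6t_0$ on neighboring datasets. Each bit is therefore $(\varepsilon/k)$-private. The actual algorithm is $(\varepsilon,4\gamma)$-private, and Lemma 3.2 makes it $\varepsilon$-private.

**Utility.** Except with probability $\beta/2$, every $|Z_i|$ is at most $1/10$. The chosen child then has
$$\Psi_a\le\Phi_t(u)+\ln2+2t_0+\tfrac1{10}\le\Phi_t(u)+1 .$$
Initially $\Phi_t=0$. By induction and Lemma 9.1(2), each group of $r$ rounds starts with $\Phi_t\le r$ and keeps $\Phi_t\le2r$. In particular, the truncation never affects the chosen child. At the end $t=2r/E$, so Lemma 9.1(3) bounds the number of violations by $E$.

**Learning and replicability.** Set $E=\alpha n/2$. Generalization follows as in Theorem 8.1.

For each prefix $u$, write $\Delta_S(u)=\Psi_0-\Psi_1$. Changing one record changes this by at most $2t_0$, so its variance over the sample is at most $nt_0^2$.

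Define a reference execution that uses the same $Z_i$, but with the statistic $\mathbb E_S\Delta_S(u)$. Its prefix $u$ before round $i$ is independent of $S$ and $Z_i$. The clipped execution can first leave it in round $i$ only if
$$|Z_i-\mathbb E\Delta_S(u)|\le|\Delta_S(u)-\mathbb E\Delta_S(u)|+2t_0 .$$
The density of $Z_i$ is at most $1/(2\sigma)$, so this event has probability at most $3t_0\sqrt n/\sigma$. Two actual runs therefore disagree with probability at most
$$\frac{6kt_0\sqrt n}{\sigma}+2\gamma\le\frac{24kr2^{k/r}}{\alpha\sigma\sqrt n}+2\gamma .$$
After decreasing $\beta$ to at most $\rho$, this is at most $\rho$ for the stated $n$. ∎

### 9.2 Optimality Among Replicable Learners

**Theorem 9.3.** *Let $4\le r\le k$ be an integer and let $W=\{0,1\}^k$. Suppose a black-box $\frac13$-replicable $(\frac13,\frac13)$-PAC learner uses $n\le2^{\lfloor k/r\rfloor}$ examples and at most $Q$ queries. Then*
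$$Q+1\ge e^{r/8}/15 .$$

The hard instance hides each accurate string among many strings with twice its error. A query can expose it only if it happens to satisfy an unusually large set of records, and an independent sample is unlikely to repeat that accident.

*Proof.*

**Step 1: The distribution.** Put $J=\lfloor k/r\rfloor$. Independently give each string level $j\in\{1,\dots,J\}$ with probability $\pi_j=2^{-jr}$, and level $0$ otherwise. Then $\pi_0\ge1/2$, so $\pi_j\le2^{1-r}\pi_{j-1}$ for all $j\ge1$.

Set $\eta_j=2^{-j-1}$ for $j<J$, and $\eta_J=0$. A random record is violated by each string of level $j$ independently with probability $\eta_j$.

With probability at least $1-1/e$, some string has level $J$, and the distribution is realizable. Strings of level $0$ have error $1/2$. Let $G$ be the event that two runs with shared coins and independent samples return the same string, and that this string has positive level. Accuracy and replicability give
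$$\Pr[G]\ge(1-1/e)/3>1/5. \tag{1}$$

We strengthen the oracle. On query $(u,I)$, it returns the lexicographically first string with prefix $u$ that satisfies $I$, if there is one. It also reveals that string's level and its violation pattern on the whole sample.

Append a last query $(y,\emptyset)$, where $y$ is the learner's output. The output is now always among the returned strings.

**Step 2: Short queries rarely expose accurate strings.** Say that a query $(u,I)$ makes a *cheap discovery* if it returns a new string of level $j\ge1$ and $\eta_{j-1}|I|\le r/4$.

Consider one run, with its coins fixed. The pairs (level, violation pattern) are independent across strings. A transcript imposes a separate condition on each string.

Condition on the transcript so far and on the identity of a newly returned string $y$. The conditions on $y$ are that it satisfies $I$ and fails the index sets $I_1,\dots,I_s$ of the earlier queries that skipped it. Its posterior probability $p_j$ of having level $j$ is therefore proportional to
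$$\pi_j(1-\eta_j)^{|I|}f(\eta_j).$$
Here $f(\eta)$ is the probability that independent violations at rate $\eta$ hit every set $I_i\setminus I$.

The function $f$ is nondecreasing, and $1-\eta\ge4^{-\eta}$ for $0\le\eta\le1/2$. Hence
$$p_j\le2^{1-r}\,4^{\eta_{j-1}|I|}\,p_{j-1}.$$
Sum this over the levels with $\eta_{j-1}|I|\le r/4$. The query makes a cheap discovery with probability at most $2^{1-r/2}$.

Since $\eta_{J-1}n\le1\le r/4$, every discovery of level $J$ is cheap. Thus a discovery of positive level $j$ that is not cheap has $j<J$ and $\eta_j|I|>r/8$.

**Step 3: Long queries rarely expose a specified string.** Fix all levels, the shared coins and the first sample. This fixes the first output $y$ and its level $j$.

Run the learner on the second sample, for at most $Q+1$ queries, with $y$ removed from the oracle's candidates. These queries are independent of the violation pattern of $y$ on the second sample. They agree with the real queries up to and including the first one that returns $y$.

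The string $y$ satisfies any one such query with $\eta_j|I|>r/8$ with probability at most $e^{-r/8}$. So the second run first returns $y$ through such a query with probability at most $(Q+1)e^{-r/8}$.

If $G$ occurs, the second run either makes a cheap discovery or returns $y$ in this way. Therefore
$$\Pr[G]\le(Q+1)\big(2^{1-r/2}+e^{-r/8}\big)\le3(Q+1)e^{-r/8}.$$
Together with (1), this proves the theorem. ∎

Taking $r=\lfloor k/\lceil\log_2n\rceil\rfloor$ gives $\log n\cdot\log Q=\Omega(k)$ for $n,Q\ge2$. If this $r$ is less than $4$, then $\log n=\Omega(k)$ already.
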